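# Robust Inference on Trees Under Heterogeneous Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study broadcasting on trees when a random subset of the leaves is handed to an adversary. Hopkins and Li asked whether inference against this semirandom adversary remains possible down to the Kesten–Stigum threshold. We answer the question for every supercritical Galton–Watson tree of finite mean: it does if and only if the offspring distribution has no exponential moment. In that case we also determine the largest tolerable corruption rate. For large degrees with a bounded profile, we find the shifted threshold to leading order, and it depends on more than the mean degree. The proofs treat uneven degrees as uneven corruption rates at the interior vertices, and apply the thresholding principle of Chaudhuri, Li and Courtade to those rates.

## 1 Introduction

Broadcasting on a tree is a basic model of inference from dependent observations.

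**Definition 1** (Broadcast model). Take a Galton–Watson tree with root $o$ and offspring variable $D$ of mean $d\in(1,\infty)$, and fix $\theta\in(0,1)$. The root spin $\sigma_o$ is uniform on $\{\pm1\}$. Each child independently copies its parent's spin with probability $(1+\theta)/2$, and otherwise takes the opposite spin. The *leaves* $L$ are the vertices of generation $t$. A vertex of generation $i$ has *height* $t-i$.

As $t\to\infty$, the leaves retain information about the root exactly when $d\theta^2>1$ [4, 10]. This is the Kesten–Stigum (KS) threshold. Independent noise at the leaves does not move it [8]. In contrast, an adversary who chooses which leaves to alter can destroy the information by altering a vanishing fraction of them [6]. Hopkins and Li [6] introduced a model between these extremes.

**Definition 2** (Semirandom contamination). Each leaf $\ell$ is independently *marked* with probability $\lambda_\ell$. An adversary sees the tree, the spins and the marks, and produces $Z\in\{\pm1\}^L$ that agrees with $\sigma_L$ on the unmarked leaves. The estimator sees $Z$ and the tree up to generation $t$. Unless stated otherwise, $\lambda_\ell=\rho$ for all $\ell$.

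On the $d$-ary tree, Hopkins and Li showed that belief propagation withstands this adversary when $d\theta^2>C\log\frac{d}{1-\theta}$ and $\rho$ is a small multiple of $\theta$. They left open whether robustness extends to all $d\theta^2>1$. We settle this for all offspring distributions, including the constant ones they considered. Both answers occur.

### 1.1 Our results

**Definition 3** (Robust reconstruction). Let
$$\mathsf{Adv}_t=\sup_f\ \inf_{\text{adversary}}\ \mathbb E[\sigma_o f(Z)],$$
where $f$ ranges over estimators with values in $[-1,1]$. Robust reconstruction is *possible* if $\liminf_t\mathsf{Adv}_t>0$, and *impossible* if $\mathsf{Adv}_t\to0$.

**Heavy-Tailed Degrees:** Our first result gives the whole phase diagram for heavy tails, such as power laws.

**Theorem 1.** *Suppose $\mathbb E e^{\gamma D}=\infty$ for every $\gamma>0$. Robust reconstruction is possible if*
$$d\theta^2>1\quad\text{and}\quad \rho<\frac{\theta}{1+\theta},$$
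*and is impossible otherwise.*

In particular, the tolerable corruption rate stays bounded away from zero as $d\theta^2\downarrow1$.

**Light-Tailed Degrees:** For every other offspring distribution, the threshold moves.

**Theorem 2.** *Suppose $\mathbb E e^{\gamma D}<\infty$ for some $\gamma>0$. There is $\delta>0$, depending only on the law of $D$, such that robust reconstruction is impossible for every $\rho>0$ whenever $d\theta^2\le1+\delta$.*

This covers every $d$-ary tree with $d\ge2$, and every supercritical Poisson or geometric tree.

**Large Degrees:** Fix a bounded weight variable $W>0$ with mean one. Suppose $D$ is coupled with $W$ so that
$$\mathbb E\big[e^{|D-dW|/\sqrt d}\,\big|\,W\big]\le C_0. \tag{1}$$
For example, $D\sim\mathrm{Poisson}(dW)$ satisfies (1) with $C_0$ independent of $d$. Write $u(x)=\Pr[W\ge x]$ and $I=\{x>0:u(x)>0\}$, and define
$$\Gamma=\sup_{x,y\in I}\frac{x\,u(y)+y\,u(x)}2 .$$

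**Theorem 3.** *Let $\epsilon\in(0,1)$, assume (1), and let $d\ge d_0(W,C_0,\epsilon)$.*

- *If $\Gamma d\theta^2\ge(1+\epsilon)\ln d$, robust reconstruction is possible for some $\rho>0$.*
- *If $\Gamma d\theta^2\le(1-\epsilon)\ln d$, it is impossible for every $\rho>0$.*

Regular and Poisson trees have $\Gamma=1$. Heterogeneity can hurt: $W$ uniform on $\{\frac12,\frac32\}$ has $\Gamma=\frac78$. It can also help by any factor, since $\Gamma\ge\frac12\operatorname{ess\,sup}W$.

**Posterior inference.** The task in [6] is to approximate the root's posterior given the uncorrupted leaves. Above the KS threshold, all three theorems apply to that task too. Appendix A.3 deduces this, using a theorem of Yu and Polyanskiy [16] for the positive direction.

**Upper bound techniques.** Chaudhuri, Li and Courtade [3] study samples with known, unequal corruption rates. For bounded and for univariate Gaussian mean estimation, they show that it is rate-optimal to discard every sample whose rate exceeds a threshold.

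On an irregular tree, unequal rates arise even if all leaves have the same rate, because an estimate is exponentially harder to overturn at a vertex with more children. The degrees are visible, so the estimator can threshold on them. For Theorem 1 we keep only very rare vertices of very high degree. For Theorem 3 we alternate between two degree thresholds.

**Lower bound techniques.** In the lower bounds of [3], the adversary gives the samples above the threshold a law common to all hypotheses, namely the normalized pointwise maximum of the densities. The remaining samples are then too few to be informative. Theorem 2 follows the same two steps, with the leaves below large vertices as the remaining samples.

Our rates are too small to erase any leaf individually. We therefore move the joint law of the leaves one coordinate at a time, and measure each move against the envelope of the two hypotheses. For Theorem 3 we construct a common law under which the cost of moving a child depends on its rank among its siblings (Lemma 3).

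### 1.2 Related Works

The closest work is [6]. Random leaf noise is treated in [8, 14, 16], and for growing alphabets in [11]. Moitra, Perry and Wein [12] show that a different, monotone adversary shifts reconstruction thresholds. Hopkins et al. [5] study adversarial edge corruptions in block models.

The same tail condition decides whether the contact process on a Galton–Watson tree has a subcritical phase [2, 7]. High-degree vertices drive that result as well, although we do not use it. Our estimators build on the census method [10] and recursive majority [13]. The potential in Section 4.3 is the standard one for cycle-mean problems [9].

*Organization:* Sections 2, 3 and 4 prove Theorems 1, 2 and 3. Section 5 lists what remains open. Appendix A contains the auxiliary proofs.

## 2 Reconstruction with Heavy-Tailed Degrees

An estimator is *odd* if $f(-z)=-f(z)$. Its *correlation* is $\mathbb E[\sigma_of(\sigma_L)]$. Its *vulnerability* is the probability, over the tree, spins and marks, that some alteration of the marked leaves changes its value.

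Call $(\theta,\rho)$ *stable* if there is $c>0$ with the following property: for every $\eta>0$ and all large $t$, some odd estimator has correlation at least $c$ and vulnerability at most $\eta$. This gives $\mathsf{Adv}_t\ge c-2\eta$, so stability implies robust reconstruction.

### 2.1 Upper Bound

Assume $d\theta^2>1$ and $\rho<\theta/(1+\theta)$. We prove stability.

**A census of hubs.** Choose an integer $M$ such that $b=\mathbb E\min(D,M)$ satisfies $b\theta^2>1$. For a large integer $K$, put
$$p=\Pr[D\ge K],\qquad m=\left\lceil\frac{\ln(1/p)}{\ln(b\theta^2)}\right\rceil .$$
Since $D$ has no exponential moment, $\liminf_K K^{-1}\ln(1/p)=0$. Hence $m=o(K)$ along a sequence of values of $K$.

Fix $k\in[m,2m]$ and a vertex $v$ of height greater than $k$. Descend $k$ generations from $v$, following at most the first $M$ children of each vertex. Call a vertex so reached a *hub* if it has at least $K$ children. Let $S$ be the sum of the hub spins, so that $\mathbb E[\sigma_vS]=p(b\theta)^k$.

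The expected number of hubs is $pb^k$. The expected number of ordered pairs of distinct hubs whose paths split $i$ generations below $v$ is at most $b^iM^2b^{2(k-i-1)}p^2$. Each such pair has spin correlation $\theta^{2(k-i)}$. Therefore $U=S/(p(b\theta)^k)$ satisfies $\mathbb E[\sigma_vU]=1$ and
$$\mathbb E U^2\le\frac1{p(b\theta^2)^k}+M^2\sum_{i\ge0}(b\theta^2)^{-i}\le B:=1+\frac{M^2}{1-(b\theta^2)^{-1}}.$$

Let $g$ be $U/B$ clipped to $[-1,1]$. Clipping changes a number $x$ by at most $x^2/4$. Thus, with $c=1/(2B)$,
$$\mathbb E[\sigma_vg]\ge\frac1B-\frac1{4B}=\frac{3c}2. \tag{2}$$
The constant $c$ does not depend on $K$.

**Decoding the hubs.** Consider an odd estimator $f$ on the subtree of a vertex whose parent is $w$. Define its *margin* as $\mathbb E[\min_Z\sigma_wf(Z)]$, where the minimum is over alterations of the marked leaves. Set
$$\delta=\min\{\theta c,\ \theta-\rho(1+\theta)\}>0.$$
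Given $0<\eta\le\theta c/4$, choose $K$ with $b^{2m}e^{-\delta^2K/2}\le\eta$. This is possible because $m=o(K)$ along a sequence.

At height zero, the observed spin has margin $(1-\rho)\theta-\rho\ge\delta$. Suppose that at height $h$ we have an odd estimator $f$ with margin at least $\delta$. Build an estimator at height $h+1+k$ as follows.

1. At each hub, apply $f$ to its first $K$ children and take the sign of the sum, with $\operatorname{sign}(0)=0$.
2. Compute $g$ using these signs in place of the hub spins.

This estimator is odd. Given a hub $w$ and its spin, the $K$ variables $\min_Z\sigma_wf(Z)$ are independent, lie in $[-1,1]$, and have mean at least $\delta$. By Hoeffding's inequality, the probability that some alteration makes step 1 wrong at $w$ is at most $e^{-\delta^2K/2}$.

The expected number of hubs is at most $b^{2m}$. So with probability at least $1-\eta$, the new estimator equals the true $g$ under every alteration. Its vulnerability is thus at most $\eta$. By (2), its correlation is at least $3c/2-2\eta\ge c$, and its margin is at least $3\theta c/2-2\eta\ge\delta$.

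The construction can therefore be repeated. Every $t\ge m+1$ is a sum of integers in $[m+1,2m+1]$, which proves stability.

### 2.2 Lower Bound

The two conditional laws of a leaf given its parent have a pointwise maximum of mass $1+\theta$. The construction of [3] therefore erases the leaf at rate $\theta/(1+\theta)$.

Explicitly, if $\rho\ge\theta/(1+\theta)$, the adversary thins the marks to exactly this rate. It then sets each retained marked leaf opposite to its parent. Given the interior spins, the leaves independently agree with their parents with probability $\frac1{1+\theta}\cdot\frac{1+\theta}2=\frac12$. Hence $\mathsf{Adv}_t=0$.

For $d\theta^2\le1$ we use the information-percolation bound [1, 4, 15], reproved in Appendix A.1.

**Lemma 1.** *On a fixed tree, let $S\subseteq L$. Then $\mathbb E\big[\mathbb E[\sigma_o\mid\sigma_S]^2\big]$ is at most the probability that $o$ is connected to $S$ when each edge is kept independently with probability $\theta^2$.*

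Let $\pi_h(\theta)$ be the probability that the percolated Galton–Watson tree reaches generation $h$. It is continuous and nondecreasing in $\theta$, and nonincreasing in $h$. If $d\theta^2\le1$, the percolated tree dies out almost surely. So $\mathsf{Adv}_t\le\sqrt{\pi_t(\theta)}\to0$, which completes the proof of Theorem 1. ∎

## 3 Reconstruction with Light-Tailed Degrees

### 3.1 Adversarial Strategy

Let $P_+,P_-$ be distributions on a finite cube. A *splitting* is an identity
$$P_+-P_-=\sum_\ell\nu_\ell$$
in which $\nu_\ell(z)$ changes sign when coordinate $\ell$ is flipped. It has *loads* $R_\ell(z)\ge0$ if $|\nu_\ell|\le R_\ell\,(P_++P_-)$ pointwise.

**Lemma 2.** *Given such a splitting, marking rates $\lambda_\ell$ and $\eta\in(0,\frac12)$, some adversary turns a sample of $P_+$ into a sample whose law is within total variation distance*
$$2\eta+\sum_\ell\sum_z\big(R_\ell(z)-\eta\lambda_\ell\big)_+\big(P_+(z)+P_-(z)\big)$$
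*of $P_-$.*

The proof is in Appendix A.2. Our adversaries act when $\sigma_o=+1$ and do nothing otherwise. Then $\mathsf{Adv}_t$ is at most the total variation distance between the two resulting laws, averaged over the tree.

### 3.2 Lower Bound

We now prove Theorem 2.

**Constants.** Restrict to $\theta\le d^{-1/3}$, a range that extends beyond the KS threshold. Put $\Lambda=2\operatorname{artanh}(d^{-1/3})$. By convexity,
$$\left|\ln\frac{1+\theta x}{1-\theta x}\right|\le\Lambda|x|\qquad\text{for }|x|\le1. \tag{3}$$
Choose the following, in order.

1. Take $\psi>1$ with $\mathbb E[D\psi^{D-1}]\le d^{10/9}$. This is possible by dominated convergence and the exponential moment.
2. Take $h\ge1$ with $1+e^{8\Lambda}\sqrt{\pi_h(d^{-1/2})}<\psi$.
3. Define $\epsilon>0$ by $e^{8\Lambda h\epsilon}=d^{1/9}$.
4. Take $\delta>0$ with $1+\delta<\min\{d^{1/3},e^{\gamma\epsilon}\}$, small enough that $1+e^{8\Lambda}\sqrt{\pi_h(\theta)}\le\psi$ whenever $d\theta^2\le1+\delta$.

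From now on, $d\theta^2\le1+\delta$ and $t>h$.

**The protected leaves are too few.** Call a vertex *large* if its height is in $\{1,\dots,h\}$ and it has more than $\epsilon t$ children. Leaves below a large vertex are *protected*, and the others are *free*. The adversary will not touch protected leaves.

For a vertex $v$, let $Y_v$ be the spins of the protected leaves below it. Put
$$m_v=\mathbb E[\sigma_v\mid Y_v],\qquad X_v=\mathbb E[\sigma_v\mid\text{all leaf spins below }v],$$
both conditional on the tree. A path from the root to a protected leaf passes through a large vertex. Lemma 1 therefore gives
$$\mathbb E m_o^2\le\sum_{i=t-h}^{t-1}(d\theta^2)^i\Pr[D>\epsilon t]\le h(1+\delta)^te^{-\gamma\epsilon t}\,\mathbb E e^{\gamma D}\longrightarrow0. \tag{4}$$

**A splitting on the free leaves.** Fix the tree and $Y_o$. Let $P^v_\pm$ be the law of the free leaves below $v$, given $Y_v$ and $\sigma_v=\pm1$. Let $Q^v_\pm$ be their law given $Y_v$ and given that the parent of $v$ has spin $\pm1$. If there are no such leaves, all these laws are trivial.

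For non-leaf $v$ we have $P^v_\pm=\bigotimes_jQ^j_\pm$, over the children $j$ of $v$. Bayes' rule gives
$$Q^j_+-Q^j_-=\theta_j\,(P^j_+-P^j_-),\qquad\theta_j=\frac{\theta(1-m_j^2)}{1-\theta^2m_j^2}\in[0,\theta],$$
and
$$\frac{Q^j_+}{Q^j_-}=\frac{1+\theta X_j}{1-\theta X_j}\cdot\frac{1-\theta m_j}{1+\theta m_j}. \tag{5}$$
Changing one factor at a time,
$$P^v_+-P^v_-=\sum_j\theta_j\Big(\bigotimes_{i<j}Q^i_-\Big)\otimes(P^j_+-P^j_-)\otimes\Big(\bigotimes_{i>j}Q^i_+\Big).$$

Iterating down to the free leaves gives a splitting of $P^o_+-P^o_-$. Let $\partial\ell$ be the set of vertices that are off the path from $o$ to $\ell$ but whose parent is on it. Then
$$|\nu_\ell|\le\theta^t\prod_{w\in\partial\ell}\max(Q^w_+,Q^w_-).$$
Conditioning on the spins of all ancestors of $\ell$ shows that
$$P^o_\pm\ge\frac{1-\theta}2\prod_{w\in\partial\ell}\min(Q^w_+,Q^w_-).$$
By (3) and (5), the splitting has loads
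$$R_\ell=\frac{2\theta^t}{1-\theta}\prod_{w\in\partial\ell}e^{\Lambda(|X_w|+|m_w|)}.$$

**The loads are small.** Write $\xi_w=e^{4\Lambda(|X_w|+|m_w|)}\le e^{8\Lambda}$. For a free leaf $\ell$, at most $h\epsilon t$ vertices of $\partial\ell$ have height below $h$. Together they contribute a factor of at most $d^{t/9}$ to $R_\ell^4$.

If $w$ has height at least $h$, its subtree determines which of its leaves are protected. Also, $\xi_w$ is unchanged by flipping all spins in that subtree. So $\xi_w$ depends only on the shape of the subtree and on the spin products along its edges. These data are independent across disjoint subtrees. By convexity and Lemma 1,
$$\mathbb E\xi_w\le1+e^{8\Lambda}\,\mathbb E\frac{|X_w|+|m_w|}2\le1+e^{8\Lambda}\sqrt{\pi_h(\theta)}\le\psi .$$

Let $\Sigma_v$ be the number of leaves below $v$ when $v$ has height $h$. At greater heights, set $\Sigma_v=\sum_j\Sigma_j\prod_{i\ne j}\xi_i$, with $i,j$ ranging over the children of $v$. Each level multiplies $\mathbb E\Sigma_v$ by at most $\mathbb E[D\psi^{D-1}]$, so $\mathbb E\Sigma_o\le d^{10t/9}$. Consequently
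$$\mathbb E\sum_{\ell\text{ free}}R_\ell^4\le\frac{16\,\theta^{4t}}{(1-\theta)^4}\,d^{t/9}\,\mathbb E\Sigma_o\le\frac{16}{(1-\theta)^4}\,d^{-t/9}. \tag{6}$$

**Combining the two steps.** Given the tree, let $q_\pm$ be the laws of $Y_o$ under the two root spins. Their total variation distance is the conditional mean of $|m_o|$.

On seeing $Y_o=y$, the adversary applies Lemma 2 to $P^o_\pm$. Couple $q_+$ and $q_-$ optimally, so that both equal $y$ with probability $\min(q_+(y),q_-(y))$. This probability times $P^o_++P^o_-$ is at most twice the law of all leaf spins under a uniform root. Using $(R-a)_+\le R^4/a^3$, we obtain
$$\mathsf{Adv}_t\le\mathbb E|m_o|+2\eta+\frac2{(\eta\rho)^3}\,\mathbb E\sum_{\ell\text{ free}}R_\ell^4 .$$
By (4) and (6), $\limsup_t\mathsf{Adv}_t\le2\eta$. Since $\eta$ is arbitrary, Theorem 2 follows. ∎

## 4 Reconstruction with Large Degrees

Write $\alpha=d\theta^2$. Give each vertex $v$ an independent copy $(W_v,D_v)$ of the pair in (1). Asymptotic notation refers to $d\to\infty$ with $W,C_0,\epsilon$ fixed.

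### 4.1 Upper Bound

Suppose $\Gamma\alpha\ge(1+\epsilon)\ln d$. Choose $\delta\in(0,1)$ with $(1-\delta)^4(1+\epsilon)>1$. Choose $x_0,x_1\in I$ with
$$x_0u(x_1)+x_1u(x_0)\ge2(1-\delta)\Gamma.$$
Read subscripts modulo two, and let $n_i$ be the largest odd integer not exceeding $(1-\delta)\,d\,x_i\,u(x_{i+1})$.

**Thresholding the tree.** Call a vertex of generation $i$ *good* if its weight is at least $x_i$ and it either is a leaf or has at least $n_i$ good children. We claim that a vertex meeting the weight condition is good with probability at least $1-\delta/2$.

Argue by induction on the height. By (1), the vertex has at least $(1-\delta/4)dx_i$ children with probability $1-o(1)$. Each child is independently good with probability at least $(1-\delta/2)u(x_{i+1})$. Chebyshev's inequality then gives $n_i$ good children with probability $1-o(1)$, proving the claim.

Thus, with probability at least $u(x_0)/2$, there is a depth-$t$ subtree rooted at $o$ whose vertices in generation $i<t$ each have exactly $n_i$ children. The estimator selects such a subtree from the shape of the tree alone, and runs recursive majority on it. If there is none, it returns zero.

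**Correlation.** Condition on the subtree. If the children's estimates have correlation $a\ge1-\delta$, their uncorrupted votes are independent given $\sigma_v$, with mean $\theta a\sigma_v$. Their majority has correlation at least
$$1-2e^{-n_i\theta^2(1-\delta)^2/2}\ge1-\delta.$$
So $a\ge1-\delta$ at every height.

**Vulnerability.** A majority can be changed only if two children's votes can be changed, or if one can be changed and the other votes are tied. Since $\binom{2k}k4^{-k}\le(2k+1)^{-1/2}$, a tie has probability at most $n_i^{-1/2}(1-\theta^2a^2)^{(n_i-1)/2}$. So vulnerability $z$ at the children gives vulnerability at most
$$J_iz+n_i^2z^2,\qquad\text{where } J_i=\sqrt{n_i}\,e^{-(1-\delta)^2\theta^2(n_i-1)/2}.$$
For large $d$,
$$J_0J_1\le O(d)\,e^{-(1-\delta)^4\Gamma\alpha}<1.$$
The two-level bound is an increasing polynomial that vanishes at zero and has derivative $J_0J_1$ there. Starting from a small enough $z=\rho$, its iterates tend to zero. Hence $(\theta,\rho)$ is stable.

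### 4.2 Lower Bound

Let $k_\pm(x)=(1\pm\theta x)/2$ and $\beta=\operatorname{artanh}\theta$. In the next lemma the cost of a coordinate grows with its position. This lets the adversary place the children that are hardest to corrupt first.

**Lemma 3** (Ranked splitting). *For $n\ge1$ there are functions $\phi_j\ge0$ such that, for $x\in\{\pm1\}^n$,*
$$\prod_ik_+(x_i)-\prod_ik_-(x_i)=\sum_{j=1}^nx_j\,\phi_j(x_{-j}),$$
$$\phi_j(x_{-j})\le\theta\,e^{2\beta\sqrt n}(1-\theta^2)^{-(j-1)/2}\max_\pm\prod_{i\ne j}k_\pm(x_i).$$

*Proof.* We move both product laws to a common law $r$. Put $V(s)=\beta\sqrt{s^2+n}$, so that $|V'|\le\beta$ and $0\le V''\le\beta/\sqrt n$. Under $r$, the partial sums $S_j=x_1+\dots+x_j$ form a walk that steps from $s$ to $s\pm1$ with probability proportional to $e^{-V(s\pm1)}$. The conditional law of $x_j$ is then $(1+a_jx_j)/2$, where $a_j$ depends only on $x_1,\dots,x_{j-1}$ and $|a_j|\le\tanh\beta=\theta$.

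Let $r_j$ be the law of the first $j$ steps. By the AM–GM inequality,
$$e^{-V(s+1)}+e^{-V(s-1)}\ge2e^{-V(s)-\beta/(2\sqrt n)}.$$
Multiply the step probabilities, and use $k_\pm(x)=\frac12\sqrt{1-\theta^2}\,e^{\pm\beta x}$. This gives
$$r_j\le2^{-j}e^{V(0)-V(S_j)+j\beta/(2\sqrt n)}\le e^{2\beta\sqrt n}(1-\theta^2)^{-j/2}\min_\pm\prod_{i\le j}k_\pm(x_i). \tag{7}$$

For each sign, the law $r_j\prod_{i>j}k_\pm(x_i)$ equals the product law at $j=0$ and equals $r$ at $j=n$. Telescoping both sequences and subtracting gives the claimed identity with
$$\phi_j=r_{j-1}\left[\frac{\theta-a_j}2\prod_{i>j}k_+(x_i)+\frac{\theta+a_j}2\prod_{i>j}k_-(x_i)\right].$$
The two coefficients are nonnegative and sum to $\theta$. The bound follows from (7). ∎

Order the children of every vertex in any way. To the $j$-th of $n$ children, assign
$$\kappa=\frac{2\theta}{1-\theta}\,e^{2\beta\sqrt n}(1-\theta^2)^{-(j-1)/2}. \tag{8}$$

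**Proposition 1.** *On any fixed tree, the two conditional laws of the leaves given the root have a splitting with constant loads $R_\ell=\prod_v\kappa_v$. The product runs over the non-root vertices on the path to $\ell$.*

*Proof.* Let $\mu^v_\pm$ be the law of the leaves below $v$ given $\sigma_v=\pm1$. Put $Q^v_\pm=\sum_xk_\pm(x)\mu^v_x$. At a leaf, load one suffices. At any other vertex, Lemma 3 gives
$$\mu^v_+-\mu^v_-=\sum_j(\mu^j_+-\mu^j_-)\otimes\Phi_j,\qquad\Phi_j=\sum_{x_{-j}}\phi_j(x_{-j})\bigotimes_{i\ne j}\mu^i_{x_i},$$
where
$$0\le\Phi_j\le\frac{1-\theta}2\,\kappa_j\Big(\bigotimes_{i\ne j}Q^i_++\bigotimes_{i\ne j}Q^i_-\Big).$$
For either sign, $\frac{1-\theta}2(\mu^j_++\mu^j_-)\le Q^j_\pm$. Hence
$$(\mu^j_++\mu^j_-)\otimes\Phi_j\le\kappa_j(\mu^v_++\mu^v_-).$$
Substituting the splittings of the children completes the induction. ∎

This yields a counterpart of the threshold formula of [3], valid for arbitrary trees and unequal leaf rates.

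**Corollary 1.** *Fix a tree in which every vertex has a leaf below it, and fix positive leaf rates. For a vertex $v$ with $n$ children, let $N_v(\tau)$ count its children $j$ with $\lambda_j\le\tau$, and define recursively*
$$\lambda_v=\frac{1-\theta}{2\theta}\,e^{-2\beta\sqrt n}\min_{\tau:\,N_v(\tau)\ge1}\tau\,(1-\theta^2)^{N_v(\tau)/2}.$$
*On this tree, $\mathsf{Adv}_t\le2/\lambda_o$.*

*Proof.* Order the children by increasing $\lambda_j$. Then $\kappa_j\le\lambda_j/\lambda_v$, so $R_\ell\le\lambda_\ell/\lambda_o$. If $\lambda_o>2$, apply Lemma 2 with $\eta=1/\lambda_o$. Otherwise the bound is trivial. ∎

### 4.3 Proving Optimality

Suppose $\Gamma\alpha\le(1-\epsilon)\ln d$. We first show that no sequence of thresholds improves on alternating between two.

**Lemma 4.** *There is a nondecreasing $H:I\to[0,\Gamma]$ such that $x\,u(y)+H(y)\le\Gamma+H(x)$ for all $x,y\in I$.*

*Proof.* Let $H(x)$ be the supremum of $\sum_{i=1}^k\big(x_{i-1}u(x_i)-\Gamma\big)$ over $k\ge0$ and sequences in $I$ with $x_0=x$. Everything except $H\le\Gamma$ is immediate.

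Sort a given sequence as $y_0\le\dots\le y_k$. Since $u$ is nonincreasing, the rearrangement inequality gives
$$\sum_{i=1}^kx_{i-1}u(x_i)+x_ku(x_0)\le\sum_{i=0}^ky_iu(y_{k-i})\le(k+1)\Gamma .$$
The last step averages the terms $i$ and $k-i$. Dropping $x_ku(x_0)\ge0$ proves $H\le\Gamma$. ∎

Order the children of each vertex by decreasing weight. The adversary can sample the weights from their conditional law given the tree. Set
$$p=4/\epsilon,\qquad s=(1-\theta^2)^{-p/2}-1.$$
Since $\alpha=O(\ln d)$, we have $ds=p\alpha/2+o(1)$.

Condition on $W_v=x$ and $D_v=n$, and put $\Delta=|n-dx|/\sqrt d$. For a child of weight $y$, the number of siblings ranked before it is dominated by $\mathrm{Bin}(n,u(y))$. So the $p$-th power of the last factor in (8) has conditional mean at most
$$e^{n\,u(y)s}\le\exp\Big(\frac{p\alpha}2\,x\,u(y)+o(1)(1+\Delta)\Big).$$
The other factors are controlled by
$$n\le O(d)(1+\Delta),\qquad\beta\sqrt n\le O(\sqrt{\ln d})+o(1)\Delta,\qquad\theta\le d^{-1/2+o(1)}.$$

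Sum over the children, apply Lemma 4, and integrate over $\Delta$ using (1). Uniformly in $x$,
$$\mathbb E\Big[\sum_j\kappa_j^p\,e^{p\alpha H(W_j)/2}\,\Big|\,W_v=x\Big]\le d^{\,1-p/2+o(1)}\,e^{p\alpha\Gamma/2}\,e^{p\alpha H(x)/2}.$$
The factor multiplying $e^{p\alpha H(x)/2}$ is at most $d^{\,1-p\epsilon/2+o(1)}\le\frac12$. Iterating over the generations and using $0\le H\le\Gamma$ gives
$$\mathbb E\sum_\ell R_\ell^p\le2^{-t}e^{p\alpha\Gamma/2}.$$
Proposition 1, Lemma 2 and the inequality $(R-a)_+\le R^p/a^{p-1}$ now yield
$$\mathsf{Adv}_t\le2\eta+2(\eta\rho)^{1-p}\,2^{-t}e^{p\alpha\Gamma/2}.$$
Let $t\to\infty$ and then $\eta\to0$. Together with Section 4.1, this proves Theorem 3. ∎

## 5 Discussion and Future Work

Theorems 1 and 2 decide exactly when the KS threshold survives semirandom corruption. They do not locate the new threshold for a fixed light-tailed law. Theorem 3 locates it only to leading order, and its tolerated rate $\rho$ depends on $d$ and $\theta$ and has not been optimized.

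Unbounded weights with exponential tails, as in geometric trees of large mean, fall outside Theorem 3. Finding the order of the threshold there is a natural next problem. Larger spin alphabets also remain open.

## References

1. E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*, 2020.
2. S. Bhamidi, D. Nam, O. Nguyen and A. Sly. Survival and extinction of epidemics on random graphs with general degree. *Ann. Probab.*, 2021.
3. S. Chaudhuri, J. Li and T. A. Courtade. Robust estimation under heterogeneous corruption rates. arXiv:2508.15051, 2025.
4. W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.
5. S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman and D. Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.
6. S. B. Hopkins and A. Li. Adversarially-robust inference on trees via belief propagation. arXiv:2404.00768, 2024.
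7. X. Huang and R. Durrett. The contact process on random graphs and Galton–Watson trees. *ALEA*, 2020.
8. S. Janson and E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.*, 2004.
9. R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Math.*, 1978.
10. H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.
11. H. Lee. Robust reconstruction on trees with a growing alphabet. arXiv:2609.33263, 2026.
12. A. Moitra, W. Perry and A. S. Wein. How robust are reconstruction thresholds for community detection? *STOC*, 2016.
13. E. Mossel. Recursive reconstruction on periodic trees. *Random Structures & Algorithms*, 1998.
14. E. Mossel, J. Neeman and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.*, 2016.
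15. Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*, 2020.
16. Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. *IEEE Trans. Inf. Theory*, 2024.

## A Auxiliary Results: Proofs

### A.1 Percolation Bound

Consider two observations that are conditionally independent given a uniform spin. Suppose their posterior means $M_1,M_2\in(-1,1)$ are symmetrically distributed. The joint law has density $1+M_1M_2$ with respect to the product of its marginals. The joint posterior mean is $M=(M_1+M_2)/(1+M_1M_2)$.

Writing $\mathbb E_\otimes$ for expectation under the product of the marginals,
$$\mathbb E[1-M^2]=\mathbb E_\otimes\frac{(1-M_1^2)(1-M_2^2)}{1+M_1M_2}\ge\mathbb E[1-M_1^2]\;\mathbb E[1-M_2^2].$$
The inequality uses $1/(1+a)\ge1-a$ and symmetry.

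Let $x_v$ be the mean square of the posterior mean of $\sigma_v$, given the spins of $S$ below $v$. Passing from a child to its parent multiplies the posterior mean by $\theta$. Combining the children one at a time gives
$$x_v\le1-\prod_j(1-\theta^2x_j).$$
The connection probabilities satisfy this recursion with equality and agree with $x_v$ at the leaves. Lemma 1 follows by induction. ∎

### A.2 Simulation by the Adversary

For $s\in[\eta,1-\eta]$, put $P_s=(1-s)P_++sP_-$, so that $P_s\ge\eta(P_++P_-)$. Run a Markov process on this time interval. In state $z$, it flips coordinate $\ell$ at rate
$$\min\{\lambda_\ell,\ \nu_\ell(z)_+/P_s(z)\},$$
with $0/0=0$. Call its generator $G_s$.

Without the cap $\lambda_\ell$, the net flux out of $z$ along coordinate $\ell$ under $P_s$ would be $\nu_\ell(z)_+-(-\nu_\ell(z))_+=\nu_\ell(z)$. This matches $\partial_sP_s=-\sum_\ell\nu_\ell$. The caps remove a total flux of at most
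$$F=\sum_\ell\sum_z(R_\ell(z)-\eta\lambda_\ell)_+\,(P_+(z)+P_-(z)),$$
so $\|\partial_sP_s-P_sG_s\|_1\le2F$.

Markov kernels contract the $\ell_1$ norm. By Duhamel's formula, the process started from $P_\eta$ therefore ends within total variation distance $F$ of $P_{1-\eta}$. Started from $P_+$, it ends within $2\eta+F$ of $P_-$.

To implement the process, give each coordinate an independent Poisson clock of rate $\lambda_\ell$. At each ring, flip the coordinate with probability equal to its current rate divided by $\lambda_\ell$. The clocks are independent of the initial state, and clock $\ell$ rings at all with probability at most $\lambda_\ell$. The adversary can thus generate the clocks from the marks so that only marked coordinates ring. This proves Lemma 2. ∎

### A.3 Posterior Inference

Let $X^{(t)}$ be the posterior mean of $\sigma_o$, given the tree and the uncorrupted leaves. We use the following consequence of the uniqueness theorem of [16].

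> For the model of Definition 1, suppose generation $s$ is observed through independent binary symmetric channels of correlation $c\in(0,1]$. As $s\to\infty$, the law of the root's posterior mean converges weakly to a limit that does not depend on $c$.

**Proposition 2.**

*(a) If $(\theta,\rho)$ is stable, there are estimators with $\mathbb E|\hat X(Z)-X^{(t)}|\to0$, uniformly over adversaries.*

*(b) If $d\theta^2>1$ and robust reconstruction is impossible, no such estimators exist. This holds even if the adversary sees only the tree, the leaves and the marks, as in [6].*

*Proof.* (a) Take an odd estimator of height $t-s$ and vulnerability at most $\eta$. Scale it to have correlation exactly $c$. Apply it below each vertex of generation $s$, and round each output to $\pm1$ independently and without bias.

Condition on the first $s$ generations and their spins. On uncorrupted data, the rounded outputs are independent binary symmetric observations of correlation $c$. Let $Y^{(s)}$ be the posterior mean of the root given these outputs and the first $s$ generations of the tree. It is a conditional expectation of $X^{(t)}$, so
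$$\mathbb E(X^{(t)}-Y^{(s)})^2=\mathbb E(X^{(t)})^2-\mathbb E(Y^{(s)})^2.$$
By [16], this is arbitrarily small once $s$ and $t$ are large. Computing $Y^{(s)}$ from $Z$ instead, with the same rounding randomness, changes it with probability at most $d^s\eta$. Choose $s$ large, then $\eta$ small, then $t$ large.

(b) For a fixed root spin, an adversary can resample the interior spins from their conditional law given the leaves. So each adversary of Definition 2 is equivalent to two adversaries of the restricted kind, one for each root spin.

An estimator with error at most $\eta$ against all restricted adversaries therefore has error at most $2\eta$ against every adversary. After clipping it to $[-1,1]$, we get
$$\mathsf{Adv}_t\ge\mathbb E(X^{(t)})^2-2\eta .$$
Above the KS threshold, $\mathbb E(X^{(t)})^2$ is bounded away from zero. Letting $\eta\to0$ contradicts $\mathsf{Adv}_t\to0$. ∎
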